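# Local Search Spreads Models over the Pareto Front: a Poppy-Seed Bagel Theorem for Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to summarize a Pareto front is to return $N$ Pareto models whose loss vectors minimize a Riesz energy $\sum_{i\ne j}|x_i-x_j|^{-s}$. The justification is the poppy-seed bagel theorem: on a $d$-dimensional front, *global* minimizers are asymptotically uniform when $s\ge d$. But the energy is non-convex, and algorithms stop at local solutions. We study *stable* ensembles, in which no single model can lower the energy by a very short move. For every $d\ge2$, we prove that stable ensembles become uniform on every connected smooth front **if and only if $s=d$**. When $s=d$, every stable ensemble is also globally optimal up to a factor $1+o(1)$, with no assumption on initialization, separation or energy. When $s>d$, every stable ensemble is optimal up to a constant factor and leaves no region empty, but its distribution can be biased. Local search reaches a stable ensemble from any ensemble of distinct points.

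## 1 Introduction

When objectives conflict and the user's preference is unknown at training time, a natural output is an ensemble of Pareto models that represents the whole front. Ye and Liu (2022) treat this as an instance of *optimization in Pareto set* (OPT-in-Pareto). They minimize a repulsive energy among the loss vectors by a first-order method, and observe that the models spread evenly even from very poor initializations.

Their criterion is motivated by a theorem of Hardin and Saff (2005) about global minimizers. Their algorithm, like later general-purpose ones, has only local guarantees. This leaves the following question.

*If the diversity criterion is minimized only locally, must the models still spread uniformly over the Pareto front?*

On closed curves the answer is yes (Hardin et al., 2021). In higher dimension the points have no ordering, and they can jam like atoms in a strained crystal. Arguments for global minimizers exclude such states by moving points far away, which a local method cannot do.

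In this work, we answer the question for fronts of every dimension $d\ge2$, allowing boundary and corners.

| Exponent | Global minimizers (known) | Stable ensembles (this paper) |
|---|---|---|
| $s<d$ | can be non-uniform | hence can be non-uniform |
| $s=d$ | uniform | **uniform, and optimal up to $1+o(1)$** |
| $s>d$ | uniform | **optimal up to $O(1)$ and without holes, but can be non-uniform** |

The exponents $s\ge d$ all give the same limit under global optimization, but only $s=d$ keeps that guarantee under local optimization.

## 2 Background on Pareto Fronts and Riesz Energy

Let $\ell=(\ell_1,\dots,\ell_m)$ be the objectives, $\mathcal P^*$ their Pareto set, and $M=\ell(\mathcal P^*)\subset\mathbb R^m$ the Pareto front. We do not assume that the objectives or the front are convex.

**Assumption 1.** $M$ is a compact connected subset of a smooth embedded $d$-dimensional submanifold $\Sigma\subset\mathbb R^m$, with $d\ge2$. Every point of $M$ lies in a chart $\psi:O\to\mathbb R^d$ of $\Sigma$ such that $\psi(M\cap O)=K\cap\psi(O)$ for a compact convex set $K$ with non-empty interior.

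This covers closed manifolds and manifolds with corners, including the usual case of a curved simplex with $d=m-1$. Connectedness is needed because short moves cannot transfer models between components. We write $\partial M$ for the boundary of $M$ in $\Sigma$, $V$ for its volume, and $\sigma$ for its uniform probability measure.

**Riesz Energy.** For an ensemble $X=(x_1,\dots,x_N)$ of distinct points of $M$ and $s>0$, let
$$E(X)=\sum_{i\ne j}r_{ij}^{-s},\qquad r_{ij}=|x_i-x_j|.$$
Let $E_{\min}$ be its minimum and $\mu_X$ the empirical probability measure of $X$.

Hardin and Saff (2005) prove that $E_{\min}\asymp N^{1+s/d}$ for $s>d$, and that $E_{\min}\sim\omega_dV^{-1}N^2\log N$ for $s=d$, where $\omega_d$ is the volume of the unit ball. In both cases, $E(X)/E_{\min}\to1$ implies $\mu_X\to\sigma$.

## 3 Diversity Optimization in Pareto Set

The problem of Ye and Liu (2022), who take $s=2$, is
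$$\min_{\theta_1,\dots,\theta_N\in\mathcal P^*}E\big(\ell(\theta_1),\dots,\ell(\theta_N)\big).\tag{1}$$
We work with the loss vectors $x_i=\ell(\theta_i)$. If $\ell:\mathcal P^*\to M$ is an open map, local solutions of (1) give local minimizers of $E$.

Two examples show what a useful notion of local solution must exclude.

i) Equally spaced points on the equator of a sphere form a critical point. So first-order conditions are not enough.

ii) Equally spaced points on the rim of a disc form a local minimizer. They minimize $E$ on the circle, and each is pushed strictly outward. So boundary points must be tested with moves of positive length, although the length can be tiny.

Define
$$U_i(x)=\sum_{j\ne i}|x-x_j|^{-s},\qquad \delta_i=\min_{j\ne i}r_{ij},\qquad H_i=\sum_{j\ne i}r_{ij}^{-s-2},\qquad h=N^{-1/d}.$$

**Definition 1.** $X$ is *stable* if every $i$ satisfies at least one of the following conditions.

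- **(A)** $x_i\notin\partial M$, and on $\Sigma$ we have $\nabla U_i(x_i)=0$ and $\nabla^2U_i(x_i)\succeq0$.
- **(B)** $U_i(x)\ge U_i(x_i)-1/H_i$ for all $x\in M$ with $|x-x_i|\le h\delta_i$.

Both conditions move one model at a time. In (B), the move is a vanishing fraction of the distance to the nearest other model.

## 4 Local Search for Diverse Pareto Models

> **Algorithm 1: Single-Model Local Search**
>
> 1. Start from any ensemble $X_0$ of distinct points of $M$.
> 2. While some $i$ and $x$ violate the inequality in (B), replace $x_i$ by $x$.

**Theorem 1 (Reaching Stability).**

1. *Algorithm 1 stops at a stable ensemble after at most $E(X_0)^{2+2/s}$ moves.*
2. *Global minimizers are stable. A local minimizer is stable if its points on $\partial M$ satisfy (B), and hence always when $\partial M=\emptyset$.*
3. *If $M$ is real analytic and $\partial M=\emptyset$, the gradient flow of $E$ converges to a stable ensemble from almost every initialization.*

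The number of moves is polynomial in $N$ and in the inverse of the initial separation. The results below apply to every stable ensemble, however it was found.

## 5 Theoretical Properties

Constants depend only on $M$ and $s$, and $N$ is larger than such a constant. We write $W_1$ for the Wasserstein distance.

### 5.1 The Critical Exponent

**Theorem 2 (Stable Ensembles Are Uniform and Nearly Optimal).** *Under Assumption 1, let $s=d$. Every stable $X$ satisfies*
$$\left|\frac{E(X)}{\omega_dV^{-1}N^2\log N}-1\right|+W_1(\mu_X,\sigma)^2\le C(\log N)^{-1/(12d+8)}.$$
*In particular, $E(X)/E_{\min}\to1$ uniformly over stable ensembles.*

The proof has three parts.

i) Stability forces each point to be pressed from all directions. Testing the force balance against an optimal transport map then shows that most points are well separated.

ii) When $s=d$, about $\log N$ length scales contribute to the pressure, while the shear stress is of lower order. The pressure is therefore almost constant, as in a fluid.

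iii) A maximal inequality finds a set on which the averaged density is at most about $1/V$ at all scales. Evaluating the pressure there determines the energy.

### 5.2 Other Exponents

**Theorem 3 (Constant-Factor Optimality and Coverage).** *Under Assumption 1, let $s>d$. Every stable $X$ satisfies*
$$E(X)\le CE_{\min},\qquad \frac1N\sum_i(h/\delta_i)^{s+1}\le C.$$
*For each $r>0$ there are $c_r>0$ and $N_r$ such that, when $N\ge N_r$, every ball of radius $r$ centered in $M$ contains at least $c_rN$ points of $X$.*

**Theorem 4 (No Other Exponent Gives Uniformity).** *Let $d\ge2$, $s>0$ and $s\ne d$. There are a front satisfying Assumption 1 and a sequence of stable ensembles with $N\to\infty$ and $\liminf W_1(\mu_X,\sigma)>0$. For $s<d$, they are global minimizers on a flat ball. For $s>d$, the front is a real analytic torus in $\mathbb R^{2d+1}$. If $s>d=2$, they are local minimizers in all $N$ points jointly.*

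The case $s<d$ is classical. For fronts with $d=m-1$, the choice $s=2$ is thus justified for three objectives, and Remark 1 in the appendix covers two. From four objectives on, it can fail even at the global optimum. Taking $s=m-1$ restores the guarantee.

## 6 Related Work

**Algorithms for OPT-in-Pareto.** Roy et al. (2023) show that the stationarity notion of Ye and Liu (2022) is not necessary for optimality, and give a convergent method for strongly convex objectives. Chen et al. (2025) give a first-order penalty method under error-bound conditions. These methods find stationary points of general criteria. We show that, for the diversity criterion, suitable local solutions are asymptotically global.

**Approximation of Pareto Set.** Riesz energy is used to spread solutions by Gong et al. (2022) and Borghi et al. (2022), among others. Emmerich and Atta (2026) study the complexity of choosing a minimum-energy subset from given candidates.

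**Riesz Energy beyond Global Minimizers.** The closest result is that of Hardin et al. (2021). On a closed curve with $s>1$, they prove that gradient flow becomes nearly optimal and nearly uniform from every initialization. Theorems 2 and 4 determine what remains true of stable states in higher dimension. McSwiggen and Serfaty (2026) derive a porous medium limit of the flow by $\Gamma$-convergence, a method that starts from microscopically near-optimal data. To our knowledge, no earlier work bounds the energy of all stable ensembles for $s\ge d\ge2$.

**Sources of the Techniques.** Testing a positive stress against a transport map is the idea behind Serre's compensated integrability (Serre, 2018, 2021), and Lemma 2 is a discrete relative of his estimates. Smearing points at their nearest-neighbor distance and estimating a commutator follow Serfaty (2020). Theorem 4 perturbs a stable lattice, as in the Cauchy–Born theory of E and Ming (2007). The convexity of the theta function used in Lemma 3 is known (Faulhuber and Steinerberger, 2017).

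## 7 Conclusion

When the Riesz exponent equals the dimension of the front, short single-model moves suffice to solve the diversity problem asymptotically. No other exponent guarantees uniformity on all fronts.

Our rate is logarithmic, and we do not claim that its exponent is sharp. We count moves on the front rather than gradient evaluations, and we do not claim that the particular update of Ye and Liu (2022) always reaches a stable ensemble.

---

## Appendix A: Theoretical Analysis

We may assume that $\Sigma$ is compact, connected and without boundary. To arrange this, take a smooth $\chi$ on $\Sigma$ that equals $1$ near $M$, has $0$ as a regular value, and has $\{\chi\ge0\}$ compact. Replace $\Sigma$ by the component of $\{(x,z):z^2=\chi(x)\}$ containing $M\times\{1\}$.

Write $z_{ij}=x_j-x_i$, $u_i=U_i(x_i)$ and $g_i=\nabla U_i(x_i)$, with gradients taken on $\Sigma$. Put
$$B_i(w)=\sum_{j\ne i}r_{ij}^{-s-2}|w\cdot z_{ij}|,\qquad \beta_i=\min\{B_i(a):a\in T_{x_i}\Sigma,\ |a|=1\}.$$
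Then $E=\sum_iu_i$, $N\lesssim u_i\lesssim H_i$, $|g_i|\lesssim H_i$ and $H_i\ge\delta_i^{-s-2}$. For any tangent field $v$,
$$\sum_ig_i\cdot v(x_i)=-\frac s2\sum_{i\ne j}r_{ij}^{-s-2}\,z_{ij}\cdot\big(v(x_j)-v(x_i)\big).\tag{2}$$

We often charge a pair to its endpoint with smaller $\delta$. Let $J_i=\{j\ne i:\delta_j\ge\delta_i\}$. The points indexed by $J_i\cup\{i\}$ are $\delta_i$-separated, so
$$\#\{j\in J_i:r_{ij}\le R\}\lesssim(R/\delta_i)^d.\tag{3}$$

Lemmas 1–3 are proved in Section A.1, independently of the theorems.

### Theorem 1 [Reaching Stability]

*Proof.* A move lowers $E$ by more than $2/H_i$, and $H_i\le u_i^{1+2/s}\le E(X_0)^{1+2/s}$. This proves part 1.

Global minimizers satisfy (B), and interior points of local minimizers satisfy (A). This proves part 2.

For part 3, the sublevel sets of $E$ are compact, so Łojasiewicz's theorem makes every trajectory converge to a critical point. By the center-stable manifold theorem, the initializations whose limit has a negative Hessian eigenvalue form a null set (as in Lee et al., 2019). At any other limit, the diagonal blocks of the Hessian give (A). ∎

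### Theorem 2 [Stable Ensembles Are Uniform and Nearly Optimal]

*Proof.* Put $\mu=\mu_X$ and
$$\Lambda=E/N^2\gtrsim1,\qquad q=3d+2,\qquad q'=\frac q{q-1},\qquad D=\Lambda^{1-1/q},\qquad T=\log h^{-2}.$$
Norms and spatial integrals are over $\Sigma$ unless marked otherwise. Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $\Sigma$.

**i) A density.** Let $\delta_i'=\min(\delta_i,h)$. The open balls $O_i=\Sigma\cap B(x_i,\delta_i'/2)$ are disjoint. Let $\rho$ be the probability density that spreads mass $1/N$ uniformly on each, so $\rho\asymp(h/\delta_i')^d$ on $O_i$. Lemma 2 gives
$$\int\rho^{2+1/d}\lesssim1+\frac1N\sum_i(h/\delta_i)^{d+1}\lesssim\Lambda.\tag{4}$$
Since $2q'<2+1/d$, it follows that
$$\|\rho\|_{2+1/d}^2+\|\rho^2\log(2+\rho)\|_{q'}\lesssim D.\tag{5}$$
By (3), for $h\le R\le1$,
$$\frac1{N^2}\sum_{j\in J_i}r_{ij}^{-d}e^{-cr_{ij}^2/R^2}\lesssim\frac{\log(2R/\delta_i')}{N^2(\delta_i')^{d}}\lesssim\int_{O_i}\rho^2\Big(\log(2+\rho)+\log\frac Rh\Big).\tag{6}$$
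Summing with $R=1$ gives $\Lambda\lesssim D\log N$, so $\Lambda\lesssim(\log N)^q$.

**ii) The pressure.** Let $k_t(x,y)$ be the heat kernel of $\Sigma$ and $P_t$ its semigroup. With $r=|x-y|$, put
$$\gamma_t=(4\pi t)^{-d/2}e^{-r^2/4t},\qquad G_t=t^{-d/2}e^{-cr^2/t},$$
where $c>0$ may decrease from line to line. The short-time expansion of $k_t$ (Berline et al., 1992, Chapter 2) and the Gaussian bounds of Li and Yau (1986) give, for $t\le2$,
$$|k_t-\gamma_t|+|\nabla_x(k_t-\gamma_t)|\lesssim\sqrt t\,G_t+t,\qquad k_t+\sqrt t\,|\nabla_xk_t|\lesssim G_t\lesssim k_{Ct}.\tag{7}$$
The first bound uses that the squared geodesic distance is $r^2+O(r^4)$ and the leading heat coefficient is $1+O(r^2)$.

Let $f_t=P_t\mu$. For $h^2/2\le t\le2$, moving a point within $O_i$ changes $G_t$ only through its constants. Hence
$$f_t(x)\lesssim\int G_t(x,\cdot)\,d\mu\lesssim\mathcal M\rho(x),\qquad \iint G_t\,d\mu\,d\mu\lesssim\|\rho\|_2^2\lesssim D.\tag{8}$$

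Define the pressure
$$p(x)=\int_{h^2}^1f_t(x)^2\,\frac{dt}t.$$
To compare it with the energy, use the identity
$$r^{-d}=\kappa\int_0^\infty\gamma_{2t}\,\frac{dt}t,\qquad\kappa=\frac{d\,\omega_d}2.\tag{9}$$
The range $t>1$ gives a bounded kernel with bounded gradient. The range $t<h^2$ gives a kernel $F(r)$ with $F+r|F'|\lesssim r^{-d}e^{-cr^2/h^2}$. By (5) and (6), it contributes $O(D)$ to $\Lambda$.

In the middle range, adding the terms $i=j$ costs $O(1)$. Replacing $\gamma_{2t}$ by $k_{2t}$ costs $O(D)$, by (7) and (8). Since $\iint k_{2t}\,d\mu\,d\mu=\int f_t^2$, we obtain
$$\Lambda=\kappa\int p+O(D).\tag{10}$$
As $\int f_t=1$, we have $\int p\gtrsim T$, and so $T\lesssim\Lambda$.

If $x\notin M$ is at distance $a$ from $M$, then $f_t(x)\lesssim e^{-ca^2/t}\mathcal M\rho(x)$. Thus $p(x)\lesssim(\mathcal M\rho(x))^2\log(C/a)$. This logarithm has all moments, because $\partial M$ is Lipschitz. Hölder's inequality and (5) give
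$$\|p\|_{L^{q'}(\Sigma\setminus M)}\lesssim D.\tag{11}$$
So the mean $\bar p$ of $p$ over $M$ is $\Lambda/(\kappa V)+O(D)$.

**iii) The pressure is almost constant.** Let $v$ be a smooth tangent field supported in the interior of $M$, with $\|v\|_{W^{1,q}}\le1$. Morrey's inequality shows that $v$ is bounded and $\frac12$-Hölder. It also gives
$$|v(x)-v(y)|\lesssim|x-y|\,\eta(z)\qquad\text{whenever }|z-x|\le|x-y|,\tag{12}$$
where $\eta=(\mathcal M|Dv|^{d+1})^{1/(d+1)}$ satisfies $\|\eta\|_q\lesssim1$.

Points within $1/N$ of $\partial M$ have $|v(x_i)|\lesssim N^{-1/2}$. Lemma 1(b) therefore gives
$$N^{-2}\Big|\sum_ig_i\cdot v(x_i)\Big|\lesssim1+N^{-1/2}\Lambda\lesssim1.$$
Split the kernel in this sum as in (9). After symmetrizing in $i,j$, (12) and (6) bound the contribution of $F$ by $C\int\eta\rho^2\log(2+\rho)\lesssim D$. The other ranges are treated as in step ii). Hence
$$\Big|\int_{h^2}^1\int v\cdot\nabla f_{2t}\,d\mu\,\frac{dt}t\Big|\lesssim D.\tag{13}$$

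Fix $x$ and let $e=v(x)$, viewed as an ambient vector. At $y\in\Sigma$, the normal part of $e$ is $O(r)$ and the normal part of $x-y$ is $O(r^2)$. With (7), this gives
$$e\cdot\nabla_xk_t=-e\cdot\nabla_yk_t+O(\sqrt t\,G_t+t).$$
The tangential part of $e$ has divergence $O(r)$ at $y$, because the mean curvature vector is normal. Write $f_{2t}=P_tf_t$, integrate by parts in $y$, and use (8):
$$\int v\cdot\nabla f_{2t}\,d\mu=\iint k_t(x,y)\,v(x)\cdot\nabla f_t(y)\,d\mu(x)\,dy+O(\sqrt t\,D).$$
Replacing $v(x)$ by $v(y)$ turns the double integral into $-\frac12\int f_t^2\operatorname{div}v$. By (7) and (12), the replacement costs at most $C\int\eta\,f_{Ct}\sqrt t\,|\nabla f_t|$. Now (13) and Cauchy–Schwarz in $t$ give
$$\Big|\int p\operatorname{div}v\Big|\lesssim D+\int\eta\,(p+1)^{1/2}S,\qquad S^2=\int_{h^2}^1|\nabla f_t|^2\,dt.\tag{14}$$

To bound $S$, consider the linear map $f\mapsto(\nabla P_{t-h^2/2}f)_{h^2\le t\le1}$, with values in $L^2(dt)$. Its norm on $L^2(\Sigma)$ is at most $1$, by the energy identity for the heat equation. Its norm on $L^\infty(\Sigma)$ is $O(\sqrt T)$, by (7). Interpolate, and apply the result to $f_{h^2/2}\lesssim\mathcal M\rho$. Using (4), Jensen's inequality and $T\lesssim\Lambda$,
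$$\|S\|_{2q'}^2\lesssim T^{1/q}\|\rho\|_{2q'}^2\lesssim\Lambda^{\frac1q+(1+\frac1q)\frac d{d+1}}=D.$$
The last equality is the reason for taking $q=3d+2$.

The Nečas–Bogovskii inequality states that
$$Y:=\|p-\bar p\|_{L^{q'}(M)}\lesssim\sup_v\Big|\int p\operatorname{div}v\Big|,$$
with $v$ as above. It holds on bounded convex Euclidean domains (Galdi, 2011, Section III.3), and passes to $M$ through finitely many overlapping charts. With (11) and (14), it gives $Y\lesssim D+\sqrt{(\Lambda+Y)D}$. Therefore
$$Y\lesssim\varepsilon^2\Lambda,\qquad\text{where }\ \varepsilon=(D/\Lambda)^{1/4}\lesssim(\log N)^{-1/(4q)}.\tag{15}$$

**iv) The value of the pressure.** Put
$$A_t=\frac1t\int_0^tf_{h^2+\tau}\,d\tau,\qquad A^*=\sup_{t>0}A_t,\qquad Q^2=\int_0^\infty(f_{h^2+t}-A_t)^2\,\frac{dt}t.$$
Minkowski's inequality gives $\sqrt p\le\sqrt T\,A^*+Q$. Since $\int_0^\infty\big(e^{-t}-\frac{1-e^{-t}}t\big)^2\frac{dt}t<\infty$, the spectral theorem gives $\|Q\|_2^2\lesssim\|f_{h^2}\|_2^2\lesssim D$.

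Hopf's maximal ergodic theorem (Krengel, 1985) gives $\operatorname{vol}\{A^*>\lambda\}\le1/\lambda$, with constant exactly one. So the set
$$\Omega=\{x\in M:A^*(x)\le(1+\varepsilon)/V\}$$
has volume at least $V\varepsilon/(1+\varepsilon)$. Average $p$ over $\Omega$ and use (15):
$$\bar p-C\varepsilon\Lambda\le\Big(\frac{(1+\varepsilon)\sqrt T}V+C\sqrt{D/\varepsilon}\Big)^2.$$
As $D=\varepsilon^4\Lambda$ and $T\lesssim\Lambda$, this yields $\Lambda\le(1+C\varepsilon)\kappa T/V$.

**v) Conclusion.** Expand the square and use (10) and (11):
$$\int_{h^2}^1\Big\|f_t-\frac{\mathbf 1_M}V\Big\|_2^2\frac{dt}t=\int p-\frac TV+\frac2V\int_{h^2}^1\int_{\Sigma\setminus M}f_t\,\frac{dt}t=\frac\Lambda\kappa-\frac TV+O(\varepsilon^2\Lambda).$$
The left side is non-negative. Together with step iv), this gives $\Lambda=(1+O(\varepsilon))\kappa T/V$. Since $\kappa T=\omega_d\log N$, this is the energy estimate.

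It also shows that the left side is $O(\varepsilon T)$. Hence some $t\in[h^2,h]$ has $\|f_t-\mathbf 1_M/V\|_2^2\lesssim\varepsilon$. Since $W_1(\mu,f_t)\lesssim\sqrt t$, we get $W_1(\mu,\sigma)^2\lesssim h+\varepsilon$. ∎

### Theorem 3 [Constant-Factor Optimality and Coverage]

*Proof.* **i) Energy.** For $s>d$, (3) gives $\sum_{j\in J_i}r_{ij}^{-s}\lesssim\delta_i^{-s}$. By Hölder's inequality and Lemma 2,
$$E\lesssim\sum_i\delta_i^{-s}\le N^{\frac1{s+1}}\Big(\sum_i\delta_i^{-s-1}\Big)^{\frac s{s+1}}\lesssim N^{\frac1{s+1}}(E/h)^{\frac s{s+1}}.$$
Thus $E\lesssim Nh^{-s}\asymp E_{\min}$, and Lemma 2 gives the separation bound. The same use of Hölder's inequality shows that any $o(N)$ indices contribute $o(E)$ to $\sum_i\delta_i^{-s}$.

**ii) The limiting stress.** Suppose that coverage fails. Then, along a sequence with $N\to\infty$, a fixed open ball centered in $M$ contains $o(N)$ points.

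Place the matrix $E^{-1}\sum_jr_{ij}^{-s-2}z_{ij}z_{ij}^\top$ at each $x_i$. Along a subsequence, these measures converge to a positive semidefinite measure $\tau$ whose trace $\pi$ is a probability measure.

Pairs longer than a fixed length have energy $O(N^2)=o(E)$. Charging pairs as in (3), we therefore have, for continuous $\chi\ge0$,
$$\sum_i\chi(x_i)u_i\lesssim\sum_i\chi(x_i)\delta_i^{-s}+o(E).\tag{16}$$
Hence $\pi$ vanishes on the ball, and $\operatorname{supp}\pi\ne M$.

Call $i$ *good* if $\beta_i\ge c\,\delta_iH_i$, for a small constant $c$. By Lemma 1(c), any other index is of one of two kinds.

- It satisfies $\delta_i^{-s-1}\lesssim|g_i|+u_i$. By Lemma 1(b) and Hölder's inequality, such indices contribute $O(N^{1/(s+1)}E^{s/(s+1)})=o(E)$ to $\sum_i\delta_i^{-s}$.
- It lies within $O(h)$ of $\partial M$. For any $\lambda\in(0,1)$, volume counting allows $O(\lambda^{-d}Nh)$ such indices with $\delta_i\ge\lambda h$. Step i) allows $O(\lambda^{s+1}N)$ others. So there are $o(N)$ in total.

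Cauchy–Schwarz gives $\sum_jr_{ij}^{-s-2}(a\cdot z_{ij})^2\ge B_i(a)^2/H_i$. For good $i$ and tangent $a$, this is at least $c^2|a|^2\delta_i^{-s}$. With (16), every continuous tangent field $a$ satisfies
$$\int a^\top d\tau\,a\gtrsim\int|a|^2\,d\pi.\tag{17}$$

**iii) No holes.** Since $M$ is connected, $\operatorname{supp}\pi$ has a boundary point relative to $M$. Take a chart $\psi=\phi^{-1}$ centered there, with $D\phi(0)$ an isometry. Choose $y\in\psi(M\setminus\operatorname{supp}\pi)$ close to $0$, and let $R_0\in(0,|y|]$ be its distance from $\psi(\operatorname{supp}\pi)$.

For $R$ slightly larger than $R_0$, put
$$\zeta=R^2-|\psi-y|^2,\qquad w=D\phi(\psi)(y-\psi),\qquad v=\zeta_+^2w.$$
Lemma 1(a) gives $\sum_ig_i\cdot v(x_i)\ge-CN^2$. Divide (2) by $E$ and pass to the limit to get $\int Dv:d\tau\le0$.

On the other hand, $Dv=2\zeta_+w\nabla\zeta^\top+O(\zeta_+^2)$ and $\nabla\zeta=2w+O(|y||w|)$. For small $|y|$, (17) gives
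$$\int Dv:d\tau\ge\int\zeta_+\big(c|w|^2-C\zeta_+\big)\,d\pi.$$
On $\operatorname{supp}\pi\cap\{\zeta>0\}$, which has positive mass, we have $|w|\gtrsim R_0$ and $\zeta\le R^2-R_0^2$. The right side is therefore positive for $R$ close to $R_0$, a contradiction. ∎

### Theorem 4 [No Other Exponent Gives Uniformity]

*Proof.* No point of the hyperplane $\{\sum_kx^{(k)}=0\}$ dominates another. So the image of any loss map into this hyperplane is its Pareto front. We place both examples there isometrically.

Let $s<d$ and let $M$ be a flat ball. Weak limits of minimizers minimize the continuous Riesz energy (Borodachov et al., 2019, Chapter 4). If $\sigma$ were such a limit, its continuous potential would be constant on $M$. But that potential is strictly larger at the center than on the rim.

From now on, let $s>d$.

**i) A strained crystal.** For $d\ge3$, take $L=\Gamma=2\pi\mathbb Z^d$ and $R=1$. For $d=2$, take $R=1/\sqrt3$, let $L$ be the triangular lattice generated by $(0,2\pi R)$ and $(\pi,\pi R)$, and let $\Gamma=2\pi\mathbb Z\times2\pi R\mathbb Z\subset L$.

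Let $M$ be the image of $\mathbb R^d/\Gamma$ under
$$\Psi_\varepsilon(y)=\big(e^{iy_1},\ (1+\varepsilon\cos y_1)Re^{iy_2/R},\ e^{iy_3},\dots,e^{iy_d}\big).$$
Its volume element is $(1+\varepsilon\cos y_1+O(\varepsilon^2))\,dy$, so
$$\int\cos y_1\,d\sigma=\varepsilon/2+O(\varepsilon^2).\tag{18}$$

Index the points by the finite group $\mathcal G=(L/n)/\Gamma$, and write $\langle\cdot\rangle$ for the average over $y\in\mathcal G$. We seek points $\Psi_\varepsilon(y+be_1+w(y))$ with $b\in\mathbb R$ and $\langle w\rangle=0$.

For $d=2$ we allow all such $w$. For $d\ge3$ we allow $w=w_1(y_1)e_1$. In that case the forces have the same form, by the translation and reflection symmetries in $y_2,\dots,y_d$.

**ii) Equilibrium.** Represent $z\in\mathcal G\setminus\{0\}$ in the centered period box, and put $\nabla_zw=(w(\cdot+z)-w)/|z|$. Then
$$\frac E{Nn^s}=\sum_z|nz|^{-s}\big\langle\Phi_z(y_1+b+w_1,\nabla_zw,\varepsilon)\big\rangle,\tag{19}$$
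where
$$\Phi_z(t,\xi,\varepsilon)=|z|^s\,\big|\Psi_\varepsilon(te_1+z+|z|\xi)-\Psi_\varepsilon(te_1)\big|^{-s}.$$
These functions are periodic in $t$. They extend holomorphically and boundedly to a neighborhood $|\operatorname{Im}t|,|\xi|,|\varepsilon|<c$, uniformly in $z$. Also $\sum_z|nz|^{-s}\lesssim1$, because $s>d$.

Represent each Fourier frequency $k$ of $\mathcal G$ by a shortest vector, and set
$$\|w\|=\sum_{k\ne0}|k||\hat w(k)|,\qquad\|f\|_*=\sum_{k\ne0}|k|^{-1}|\hat f(k)|.$$
The Wiener norm $\|f\|_A=\sum_k|\hat f(k)|$ is submultiplicative. Moreover $\|w\|_A+\|\nabla_zw\|_A\lesssim\|w\|$ and $\|\nabla_z^*f\|_*\le\|f\|_A$.

Expand $\Phi_z$ in a Fourier series in $t$ and a power series in $(\xi,\varepsilon)$. This shows that the mean-zero part of the gradient of (19) is an analytic map from $\|\cdot\|$ to $\|\cdot\|_*$. It is bounded on a fixed neighborhood of $(w,\varepsilon)=(0,0)$, uniformly in $n$ and $b$.

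This map vanishes at $(0,0)$. Its derivative in $w$ there is the Fourier multiplier
$$\mathcal A_n(k)=2n^{-s}\sum_z(1-\cos k\cdot z)\nabla^2W(z),\qquad W(z)=|\Psi_0(z)-\Psi_0(0)|^{-s}.$$
We have $\nabla^2W(z)=\nabla^2|z|^{-s}+O(|z|^{-s})$ and $1-\cos k\cdot z\le|k|^2|z|^2$. Hence $\mathcal A_n(k)=n^2\mathcal A(k/n)+o(|k|^2)$ uniformly in $k$, with $\mathcal A$ as in Lemma 3. By that lemma, the derivative has a uniformly bounded inverse on the allowed displacements when $n$ is large.

The implicit function theorem now gives $w=\varepsilon w'+O(\varepsilon^2)$ for which the mean-zero part of the gradient vanishes. All bounds are uniform in $n$ and $b$.

The resulting energy is periodic in $b$, and we choose $b$ to minimize it. Then the mean force along $e_1$ vanishes. The other mean forces vanish by rotational symmetry. So we have a critical point.

**iii) Stability.** Let $d=2$. By (19) and Parseval's identity, the Hessian at $(w,\varepsilon)$ in a mean-zero direction $f$ differs from that at $(0,0)$ by $O(\|w\|+|\varepsilon|)\sum_k|k|^2|\hat f(k)|^2$. The energy is thus strictly convex in $w$ on a fixed small ball, for every $b$. It is invariant under shifts along $e_2$, and $b$ was chosen optimally. So the critical point is a local minimizer.

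Let $d\ge3$. By cubic symmetry, the Hessian of each $U_i$ in the coordinates $y$ satisfies
$$n^{-s-2}\nabla^2U_i=\frac{s(s+2-d)}d\sum_{a\in L\setminus\{0\}}|a|^{-s-2}\,I+O(\varepsilon)+o(1)\succ0.$$
So (A) holds.

**iv) Bias.** Put $Z(z)=4R^2\sin^2(z_2/2R)\,W(z)^{1+2/s}$. The derivative of (19) in $\varepsilon$ at $\varepsilon=0$ is
$$-s\,n^{-s}\sum_z\big\langle\cos(y_1+b+w_1)\,Z(z+|z|\nabla_zw)\big\rangle.$$
Using the reflection symmetries of $L$, its gradient at $w=0$ is
$$s\sin(y_1+b)\,e_1\cdot n^{-s}\sum_z\big(Z(z)-\sin z_1\,\partial_1Z(z)\big).$$
Dividing by $-e_1^\top\mathcal A_n(e_1)e_1$ gives $w'=-\alpha_n\sin(y_1+b)e_1$. Write $\hat a=a/|a|$ and $[f]=\sum_{a\in L\setminus\{0\}}|a|^{-s}f(\hat a)$. Dominated convergence gives
$$\alpha_n\to\alpha=\frac{[\hat a_2^2+(s+2)\hat a_1^2\hat a_2^2]}{[(s+2)\hat a_1^4-\hat a_1^2]}.\tag{20}$$
Therefore $\int\cos y_1\,d\mu_X=\alpha_n\varepsilon/2+O(\varepsilon^2)$. Lemma 3 shows that $\alpha<1$. Fix a small $\varepsilon>0$ and compare with (18). Since $\cos y_1$ is an ambient coordinate, $\liminf_nW_1(\mu_X,\sigma)>0$. ∎

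**Remark 1 (Two objectives).** On a smooth arc with $s\ge1$, a convexity argument suffices. Let $E^0$ be the energy computed with arclength distances. It is convex on ordered tuples. The gradients of $E$ and $E^0$ differ in $\ell^1$ norm by $O(\sum r_{ij}^{1-s})=o(E^0)$, and $E=(1+o(1))E^0$.

At a local minimizer $X$, the derivative of $E$ toward an ordered global minimizer $X^*$ is non-negative. Hence $E^0(X^*)\ge(1-o(1))E^0(X)$. So $X$ is asymptotically optimal, and therefore uniform by Hardin and Saff (2005).

### A.1 Technical Lemmas

**Lemma 1.** *Let $X$ be stable.*

*(a) Let $\psi=\phi^{-1}$ be a chart as in Assumption 1. If $x_i$ lies in a fixed compact part of the chart, then for all $y\in K$,*
$$g_i\cdot D\phi(\psi(x_i))\big(y-\psi(x_i)\big)\ge-CN.$$

*(b) We have $|g_i|\lesssim N$ when $\operatorname{dist}(x_i,\partial M)\ge1/N$. Moreover, $\sum_i|g_i|\lesssim E$.*

*(c) Each $i$ satisfies either $\delta_iH_i\lesssim\beta_i+|g_i|+u_i$, or both $\operatorname{dist}(x_i,\partial M)\le h\delta_i$ and $h\delta_iH_i\lesssim|g_i|+u_i$.*

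*Proof.* Let $x_i+w\in\Sigma$ with $|w|\le h\delta_i$. At $x_i$, the normal parts of $w$ and $z_{ij}$ are $O(|w|^2)$ and $O(r_{ij}^2)$. Taylor expansion in the ambient space gives
$$U_i(x_i+w)-u_i=g_i\cdot w+\frac s2\sum_jr_{ij}^{-s-2}\Big((s+2)\frac{(w\cdot z_{ij})^2}{r_{ij}^2}-|w|^2\Big)+O\big((u_i+hH_i)|w|^2\big).$$
This has two consequences:
$$U_i(x_i+w)-u_i\le g_i\cdot w+CH_i|w|^2,\tag{21}$$
$$U_i(x_i+w)-u_i\le g_i\cdot w+C\frac{|w|}{\delta_i}B_i(w)+Cu_i|w|^2-\frac s4H_i|w|^2.\tag{22}$$

(a) Under (A) we have $g_i=0$. Under (B), move in the chart a fraction $t=1/(NH_i)$ of the way toward $y$. This move is allowed, since $t\lesssim\delta_i/N$. By (21), the directional derivative is at least $-1/(tH_i)-CtH_i\ge-CN$.

(b) We have $t\lesssim N^{-2}$. At distance at least $1/N$ from $\partial M$, the argument for (a) therefore applies in every direction. This proves the first claim.

For the second, let $y$ range over a ball in $K$ with center $y_0$. Then (a) gives
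$$c|g_i|\le g_i\cdot\nu(x_i)+CN,\qquad \nu=D\phi(\psi)(y_0-\psi).$$
A partition of unity gives the same inequality for all $i$ with one smooth tangent field $\nu$. Sum over $i$ and apply (2).

(c) Put $t=c_1h\delta_i$, with $c_1\le1$ chosen below.

First suppose that (B) holds and the geodesic ball of radius $t$ about $x_i$ lies in $M$. For a unit tangent vector $a$, let $w_\pm=\exp_{x_i}(\pm ta)-x_i=\pm ta+O(t^2)$. Then $B_i(w_\pm)\le tB_i(a)+Ct^2H_i$. Add the two copies of (22), and absorb the term $O(hH_it^2)$:
$$\delta_iH_i\lesssim B_i(a)+|g_i|+u_i+\frac{\delta_i}{H_it^2}.$$
The last term is $O(h^{-2})$, and $h^{-2}\le N\lesssim u_i$. This is the first alternative. Under (A), the same computation with $t\to0$ applies, without the last term.

It remains to treat (B) when $x_i$ is within $t$ of $\partial M$. Take a chart from a fixed finite atlas in which $x_i$ lies well inside. Normalize it affinely so that $\phi(0)=x_i$ and $D\phi(0)$ is an isometry.

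Let $K_t=(1-At)K+Aty_0$, and let $y^*$ be its point nearest to $0$. For a large constant $A$, we have $t\le|y^*|\lesssim t$. Every point of $K_t$ has non-negative inner product with $y^*$, and every point of $K$ is within $O(t)$ of $K_t$. So $y^*\cdot y\ge-Ct^2$ on $K$.

Put $w=\phi(y^*)-x_i$. Then $|w|\asymp t$, and we choose $c_1$ so that $|w|\le h\delta_i$. Expanding $\phi$ gives
$$w\cdot z_{ij}\ge-C(t^2+t\,r_{ij}^2)\qquad\text{for all }j.$$
For $x_j$ outside the chart this is immediate, since then $r_{ij}\gtrsim1$. Consequently,
$$B_i(w)\le\sum_jr_{ij}^{-s-2}\,w\cdot z_{ij}+C(t^2H_i+tu_i)\lesssim t(|g_i|+u_i)+t^2H_i.$$
Insert this in (22) and use (B). We get $tH_i\lesssim|g_i|+u_i+1/(tH_i)$, and $1/(tH_i)\lesssim1/h\lesssim u_i$. This is the second alternative. ∎

**Lemma 2.** *Every stable $X$ satisfies $\sum_i\delta_i^{-s-1}\lesssim E/h$.*

*Proof.* By Lemma 1(b) and (c), it suffices to show that $h\sum_i\beta_i\lesssim E$.

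Fix a chart $\psi$ and a smooth cutoff $0\le\chi\le1$ compactly supported in it. For the points in the chart, put $y_i=\psi(x_i)$ and $\chi_i=\chi(x_i)$.

By semi-discrete optimal transport (Aurenhammer et al., 1998), there are numbers $\lambda_i$ for which the convex cells
$$C_i=\{\xi\in[0,1]^d:\ \xi\cdot y_i-\lambda_i\ge\xi\cdot y_j-\lambda_j\text{ for all }j\}$$
have equal volumes. Each volume is at least $1/N$, so each cell has diameter at least $h$. Choose a segment $[\xi_i-b_i,\xi_i+b_i]\subset C_i$ with $|b_i|=h/2$.

Any $\xi\in C_i$ and $\xi'\in C_j$ satisfy $(\xi-\xi')\cdot(y_i-y_j)\ge0$. Applying this to the endpoints of the segments gives
$$|b_i\cdot(y_i-y_j)|+|b_j\cdot(y_i-y_j)|\le(\xi_i-\xi_j)\cdot(y_i-y_j).$$
Multiply by $\chi_i\chi_jr_{ij}^{-s-2}$ and sum over pairs. With $q_{ij}=\chi_j(y_j-y_i)$, extended by zero outside the chart, we obtain
$$\sum_i\chi_i\sum_jr_{ij}^{-s-2}|b_i\cdot q_{ij}|\le-\sum_i\chi_i\,\xi_i\cdot\sum_jr_{ij}^{-s-2}q_{ij}.$$

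Taylor expansion gives $q_{ij}=\chi_iD\psi(x_i)z_{ij}+O(r_{ij}^2)$ for all $j$, where $D\psi(x_i)$ acts on the tangential part. So the right side is $O(\sum_i(|g_i|+u_i))=O(E)$. The left side is at least
$$\sum_i\chi_i^2B_i\big(D\psi(x_i)^\top b_i\big)-ChE\ \ge\ ch\sum_i\chi_i^2\beta_i-ChE.$$
Sum over finitely many charts with $\sum\chi^2\ge1$ on $M$. ∎

**Lemma 3.** *Let $s>d$, let $L$ be as in Theorem 4, and put*
$$\mathcal A(\xi)=2\sum_{a\in L\setminus\{0\}}(1-\cos\xi\cdot a)\,\nabla^2|a|^{-s}.$$
*Let $\xi$ be a shortest vector representing its character of $L$. If $d=2$, then $\mathcal A(\xi)\succeq c|\xi|^2I$. If $d\ge3$ and $\xi\parallel e_1$, then $e_1^\top\mathcal A(\xi)e_1\ge c|\xi|^2$. In both cases, the number $\alpha$ in (20) is less than $1$.*

*Proof.* Recall that $\nabla^2|a|^{-s}=s|a|^{-s-2}\big((s+2)\hat a\hat a^\top-I\big)$.

**Case 1: $d=2$.** Split $L\setminus\{0\}$ into orbits $\{\pm a^1,\pm a^2,\pm a^3\}$ under rotation by $\pi/3$, with $a^1+a^2+a^3=0$. Let $c_j=1-\cos\xi\cdot a^j$, $S=\sum_jc_j$ and $P=\sum_{i<j}c_ic_j$.

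The numbers $\sqrt{c_j}=\sqrt2\,|\sin(\xi\cdot a^j/2)|$ satisfy the triangle inequalities, so Heron's formula gives $S^2\le4P$. The eigenvalues of $\sum_jc_j\hat a^j(\hat a^j)^\top$ are $\frac12\big(S\pm\sqrt{S^2-3P}\big)\ge S/4$. Hence
$$\sum_jc_j\big((s+2)\hat a^j(\hat a^j)^\top-I\big)\succeq\frac{s-2}4\,S\,I.$$
Every orbit thus contributes a positive semidefinite matrix, and the shortest orbit has $S\gtrsim|\xi|^2$.

On each orbit, the averages of $\hat a_1^2$, $\hat a_1^4$ and $\hat a_1^2\hat a_2^2$ are $\frac12$, $\frac38$ and $\frac18$. So $\alpha=(s+6)/(3s+2)<1$.

**Case 2: $d\ge3$.** Rescale to $L=\mathbb Z^d$. Then
$$e_1^\top\mathcal A(te_1)e_1=4\sum_{j\ge1}(1-\cos tj)F''(j),\qquad F(x)=\sum_{a'\in\mathbb Z^{d-1}}(x^2+|a'|^2)^{-s/2}.$$
Let $\nu=(s-d+1)/2$. By Poisson summation, $F$ is a positive combination of $x^{-2\nu}$ and the functions
$$x^{-\nu}K_\nu(\lambda x)=x^{-\nu}\int_0^\infty e^{-\lambda x\cosh u}\cosh(\nu u)\,du,\qquad\lambda>0.$$
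All of these are convex, so $F''>0$. The term $j=1$ gives the claimed bound. Letting $t\to0$ shows that the denominator in (20) is positive.

Next put
$$\zeta(t)=\sum_{a\ne0}\big(e^ta_1^2+e^{-t}a_2^2+a_3^2+\dots+a_d^2\big)^{-s/2}.$$
Differentiation shows that the denominator in (20) minus the numerator equals $2\zeta''(0)/s$. Let $\vartheta(x)=\sum_{k\in\mathbb Z}e^{-\pi xk^2}$ and $\Theta(u)=\log\vartheta(e^u)$. The Mellin representation of $\zeta$ gives
$$\zeta''(0)=c_s\int_0^\infty\vartheta(x)^d\,\Theta''(\log x)\,x^{s/2-1}\,dx,\qquad c_s>0.$$

It remains to show that $\Theta''>0$. Jacobi's identity $\Theta(-u)=\Theta(u)+u/2$ shows that $\Theta''$ is even and that $0<-\Theta'\le\frac12$.

For $x\ge1$, let $Y=\pi xk^2$, where $k\in\mathbb Z$ has probability proportional to $e^{-Y}$. Then $\mathbb EY=-\Theta'(\log x)$ and $Y^2\ge\pi Y$. Hence
$$\Theta''(\log x)=\operatorname{Var}Y-\mathbb EY\ge\big(\pi-\tfrac32\big)\mathbb EY>0.$$
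So $\zeta''(0)>0$, and $\alpha<1$. ∎
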